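\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[textwidth=460pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Rext}{\mathbb{R}\cup\{+\infty\}}
\newcommand{\val}{\mathcal{H}}

\title{A tie-breaking proof of the Trade-off Invariance Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study regularized functionals $H_\alpha=F+\alpha G$ on an arbitrary non-empty set. The Trade-off Invariance Principle of Fornasier, Klemenc and Scagliotti states that, outside a countable set of parameters $\alpha$, if $H_\alpha$ is bounded below, then $G$ has one and the same limit along all its minimizing sequences. We derive this result, in full generality, from a single chain of inequalities: for $p<q$, a tie between the infima of $H_\alpha$ over $\{G\le p\}$ and over $\{G\ge q\}$ is broken by any increase of $\alpha$. Nothing about monotone or concave functions is used. The same observation gives short proofs of the Principle for multi-regularized functionals and for critical points, in the latter case with separability in place of compactness.
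\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Variational regularization balances a fidelity term $F$ against a penalty $G$ by minimizing
\begin{equation}\label{eq:def_H}
H_\alpha(u)\coloneqq F(u)+\alpha G(u),\qquad \alpha\in[0,+\infty).
\end{equation}
Here $u$ ranges over a non-empty set $U$, and the only requirement on $F,G\colon U\to\Rext$ is that $F+G\not\equiv+\infty$. At this level of generality minimizers may fail to exist, and one works with \emph{minimizing sequences}, i.e., with sequences $(u_i)_{i\in\NN}$ such that $H_\alpha(u_i)\to\inf_U H_\alpha$. Two of them could share the optimal value between $F$ and $\alpha G$ in different ways. The main theorem of Fornasier, Klemenc and Scagliotti \cite[Theorem~1.2]{FKS} says that this seldom happens.

\begin{theorem}[Trade-off Invariance Principle]\label{thm:principle}
Let $H_\alpha$ be as in \eqref{eq:def_H}. Every $\alpha\in[0,+\infty)$ outside an at most countable set has the following property: if $\inf_U H_\alpha>-\infty$, then there is $G_\alpha\in[-\infty,+\infty]$ such that
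\[
\lim_{i\to\infty}G(u_i)=G_\alpha
\]
whenever $(u_i)_{i\in\NN}$ is a minimizing sequence of $H_\alpha$.
\end{theorem}

As reported in \cite{FKS}, statements of this kind for exact minimizers appear in \cite[Section~2.6]{TLY}, \cite[Lemma~3.1.2]{AGS} and \cite{IJT}. For minimizing sequences, we know of two arguments. The original one \cite[Section~3]{FKS} introduces the largest and the smallest limiting values $G_\alpha^\pm$ of $G$, and proves by an $\epsilon$-argument a Monotonicity Lemma for them. It then shows that the parameters with finite infimum form an interval, and counts the discontinuities of the monotone map $\alpha\mapsto G^+_\alpha$. A shorter argument can be extracted from \cite[Section~6.1]{FKS}. It relies on the differentiability, outside a countable set, of the concave value function $\val(\alpha)\coloneqq\inf_U H_\alpha$, and we recall it in Remark~\ref{rem:comparison}. The later work \cite{KS} applies the Principle to multi-objective optimization, without reproving it.

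The purpose of this paper is a proof that needs none of these ingredients. If the Principle fails at $\alpha$, then there are rationals $p<q$ such that $H_\alpha$ has the same infimum on $\{G\le p\}$ and on $\{G\ge q\}$. Raising $\alpha$ costs more on the second set than on the first, so this tie never occurs again. Hence the pair $(p,q)$ determines $\alpha$.

\begin{remark}\label{rem:credit}
Breaking a tie between two restricted optima by moving one parameter is a known device for proving that an optimizer is unique. It underlies the Isolation Lemma of Mulmuley, Vazirani and Vazirani \cite{MVV}, the lemma of Kim and Pollard on maximizers of Gaussian processes \cite[Lemma~2.6]{KP}, and the uniqueness theorem of Cox \cite[Section~4]{Cox}. The last two are the closest to our argument: they compare the optimal values over small neighborhoods of two competing points. Labelling exceptions by rationals is classical as well. What we add is the choice of a sublevel set and a superlevel set of $G$ as competitors. With this choice the device requires no topology on $U$ and no minimizers, and it yields Theorem~\ref{thm:principle} directly.
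\end{remark}

Section~\ref{sec:proof} contains the complete proof of Theorem~\ref{thm:principle}. The remaining sections are not needed for it, and show that the method also covers the two extensions obtained in \cite{FKS}: multi-regularized functionals in Section~\ref{sec:multi}, and critical points in Section~\ref{sec:critical}.

\section{Derivation of Theorem~\ref{thm:principle}}\label{sec:proof}

The argument rests on the following observation. As usual, $\inf\emptyset=+\infty$.

\begin{lemma}[Tie-breaking Lemma]\label{lem:tie}
Given real numbers $p<q$, there is at most one $\alpha>0$ such that
\begin{equation}\label{eq:tie}
\inf_{\{G\le p\}}H_\alpha=\inf_{\{G\ge q\}}H_\alpha\in\R.
\end{equation}
\end{lemma}

\begin{proof}
Let \eqref{eq:tie} hold at $\alpha$, with common value $c$. For every $\beta>\alpha$, the identity $H_\beta=H_\alpha+(\beta-\alpha)G$, valid in $\Rext$, gives
\begin{equation}\label{eq:break}
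\inf_{\{G\le p\}}H_\beta\;\le\;c+(\beta-\alpha)p\;<\;c+(\beta-\alpha)q\;\le\;\inf_{\{G\ge q\}}H_\beta,
\end{equation}
so \eqref{eq:tie} fails at $\beta$.
\end{proof}

It remains to see that every failure of the Principle produces a tie.

\begin{proof}[Proof of Theorem~\ref{thm:principle}]
We may discard the single value $\alpha=0$. Let $\alpha>0$ be such that $\inf_U H_\alpha>-\infty$ but no $G_\alpha$ exists. The infimum is finite, because $F+G\not\equiv+\infty$.

Consider all the cluster points in $[-\infty,+\infty]$ of $G$ along minimizing sequences of $H_\alpha$. If there were only one, then by compactness of $[-\infty,+\infty]$ it would serve as $G_\alpha$. So there are at least two, and we pick rationals $p<q$ strictly between them. Each of the sets $\{G\le p\}$ and $\{G\ge q\}$ is then visited infinitely often by some minimizing sequence. Hence both infima in \eqref{eq:tie} equal $\inf_U H_\alpha$, and \eqref{eq:tie} holds.

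By Lemma~\ref{lem:tie}, each of the countably many pairs $(p,q)\in\Q^2$ arises in this way from at most one $\alpha$.
\end{proof}

In particular, we recover the statement for minimizers \cite[Theorem~1.1 and Corollary~3.3]{FKS}.

\begin{corollary}
For every $\alpha\in[0,+\infty)$ outside an at most countable set, $G$ takes at most one value on $\arg\min_U H_\alpha$.
\end{corollary}

\begin{proof}
If $u^\star$ is a minimizer, then $\inf_U H_\alpha=H_\alpha(u^\star)>-\infty$, and Theorem~\ref{thm:principle} with $u_i\equiv u^\star$ gives $G(u^\star)=G_\alpha$.
\end{proof}

\begin{remark}\label{rem:comparison}
For comparison, the route through the value function runs as follows. One checks that $\val$ is concave, and restricts $\alpha$ to the interior of the interval where $\val$ is finite. For small $h>0$, the bounds $\val(\alpha\pm h)\le H_\alpha(u_i)\pm hG(u_i)$ along a minimizing sequence give
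\[
\frac{\val(\alpha+h)-\val(\alpha)}{h}\le\liminf_{i\to\infty}G(u_i)\le\limsup_{i\to\infty}G(u_i)\le\frac{\val(\alpha)-\val(\alpha-h)}{h}.
\]
One then lets $h\searrow0$, and quotes that a concave function is differentiable outside a countable set \cite[Theorem~25.3]{R}. The usual proof of this last fact goes through the monotonicity of chord slopes, the existence and ordering of one-sided derivatives, and the count of their jumps.

The quoted theorem thus does all the counting, and it is itself an instance of the Principle. Indeed, let $\varphi$ be concave and finite on an open interval $I\subset(0,+\infty)$, and take
\[
U\coloneqq\{(a,b)\in\R^2: a+bt\ge\varphi(t)\text{ for all }t\in I\},\qquad F(a,b)\coloneqq a,\qquad G(a,b)\coloneqq b.
\]
For $\alpha\in I$ the minimizers of $H_\alpha$ are the supporting lines of $\varphi$ at $\alpha$, and $G$ is constant on them exactly when $\varphi$ is differentiable there. In our proof, the line \eqref{eq:break} and the choice of $p,q$ replace both that theorem and the reduction to it. Infinite limits and the endpoints of $\{\val>-\infty\}$ need no separate treatment.
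\end{remark}

\section{Tie-breaking for multi-regularization}\label{sec:multi}

Let now $F,G_1,\dots,G_m\colon U\to\Rext$ satisfy $F+\sum_{j=1}^mG_j\not\equiv+\infty$, and set
\[
H_\alpha\coloneqq F+\sum_{j=1}^m\alpha_jG_j,\qquad \alpha\in[0,+\infty)^m.
\]
The next result is \cite[Theorem~4.1]{FKS}. Most of its proof in \cite{FKS} is devoted to the measurability of the exceptional set, which is obtained from local bounds and semi-continuity for the extreme limiting values of each $G_j$. We can skip this step, since ties are described by Borel functions of $\alpha$.

\begin{theorem}\label{thm:multi}
Every $\alpha\in[0,+\infty)^m$ outside a Lebesgue-null set has the following property: if $\inf_U H_\alpha>-\infty$, then each $G_j$ has a limit $G^j_\alpha\in[-\infty,+\infty]$ common to all the minimizing sequences of $H_\alpha$.
\end{theorem}

\begin{proof}
The boundary of the orthant is null, so we work in $(0,+\infty)^m$. For $1\le j\le m$ and rationals $p<q$, let
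\[
T^j_{p,q}\coloneqq\Big\{\alpha\in(0,+\infty)^m:\ \inf_{\{G_j\le p\}}H_\alpha=\inf_{\{G_j\ge q\}}H_\alpha\in\R\Big\}.
\]
Arguing with the cluster points of $G_j$ as in the proof of Theorem~\ref{thm:principle}, we see that these countably many sets cover the parameters at which the property fails.

On $(0,+\infty)^m$, each map $\alpha\mapsto H_\alpha(u)$ is either affine or identically $+\infty$. The two infima above are therefore upper semi-continuous in $\alpha$, with values in $[-\infty,+\infty]$, and so $T^j_{p,q}$ is a Borel set. By Lemma~\ref{lem:tie}, applied to $F+\sum_{k\ne j}\alpha_kG_k$ and $G_j$, it meets each line parallel to the $j$-th axis at most once. By Tonelli's Theorem, it is null.
\end{proof}

\section{Tie-breaking for critical points}\label{sec:critical}

We return to a single regularizer. A local form of \eqref{eq:break} also breaks ties between critical values. This gives the following result, which was proved for compact $K$ in \cite[Theorem~5.1]{FKS}, with the $\sigma$-compact case noted in the remark after it. Here, if $U$ is separable, one can take $K=U$.

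\begin{theorem}\label{thm:critical}
Let $U$ be a Banach space, let $F,G\colon U\to\R$ be of class $C^1$, and let $K\subset U$ be separable in the norm topology. Assume the local {\L}ojasiewicz inequality: for each $\alpha\ge0$ and $u\in U$ there are $C>0$ and $\theta\in(1,2]$ such that
\begin{equation}\label{eq:loj}
|H_\alpha(v)-H_\alpha(u)|\le C\|\nabla H_\alpha(v)\|^\theta
\end{equation}
for all $v$ in a neighborhood of $u$. Then, for every $\alpha\ge0$ outside an at most countable set, any two critical points $u_1,u_2\in K$ of $H_\alpha$ with $H_\alpha(u_1)=H_\alpha(u_2)$ satisfy $G(u_1)=G(u_2)$.
\end{theorem}

\begin{proof}
Fix a countable base $\mathcal B$ for the topology of $K$. Suppose that the conclusion fails at $\alpha$. Choose critical points $u_1,u_2\in K$ of $H_\alpha$ with common value $c$, and a real number $p$, such that $G(u_1)<p<G(u_2)$.

Let $k\in\{1,2\}$ and $\beta>\alpha$, and let $v$ be a critical point of $H_\beta$, so that $\nabla H_\alpha(v)=(\alpha-\beta)\nabla G(v)$. If $v$ lies in the neighborhood where \eqref{eq:loj} holds for $\alpha$ and $u_k$, then
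\[
\left|\frac{H_\beta(v)-c}{\beta-\alpha}-G(v)\right|
=\frac{|H_\alpha(v)-H_\alpha(u_k)|}{\beta-\alpha}
\le C(\beta-\alpha)^{\theta-1}\|\nabla G(v)\|^\theta.
\]
As $\beta\searrow\alpha$ and $v\to u_k$, the right-hand side tends to $0$ and $G(v)\to G(u_k)$. Hence there are a rational $r>\alpha$ and sets $\mathcal O_1,\mathcal O_2\in\mathcal B$, with $u_k\in\mathcal O_k$, such that
\begin{equation}\label{eq:local_break}
H_\beta(v_1)<c+(\beta-\alpha)p<H_\beta(v_2)
\end{equation}
whenever $\alpha<\beta<r$ and $v_1\in\mathcal O_1$, $v_2\in\mathcal O_2$ are critical points of $H_\beta$.

Label $\alpha$ by the triple $(\mathcal O_1,\mathcal O_2,r)$. If an exceptional $\beta>\alpha$ had the same label, then $\beta<r$, and $H_\beta$ would have critical points in $\mathcal O_1$ and in $\mathcal O_2$ with equal values. This contradicts \eqref{eq:local_break}. Thus the exceptional parameters inject into the countable set $\mathcal B\times\mathcal B\times\Q$.
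\end{proof}

\end{document}
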